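# A Short Proof of Consistency for the Dirichlet Kernel $L_p$ Canonical Calibration Error Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The canonical calibration error measures how far a classifier's predicted probability vector lies from the label distribution given that prediction. Popordanoska, Sayer and Blaschko (2022) estimate it with a Dirichlet kernel. Their main theorem states that the estimator is consistent when the predictions have a Lipschitz density, and their argument rests on a uniform convergence theorem proved by chaining. We give a direct proof of about one page. It uses only that the kernel is a probability density proportional to the exponential of a negative Kullback–Leibler divergence. No gamma function estimates, moment expansions or uniform convergence results are needed. The proof gives convergence in mean for every density, with no regularity of the conditional label distribution. For $K$ classes it covers all bandwidths with $h\to0$ and $nh^{(K-1)/2}\to\infty$, and we show that the theorem fails for every other sequence $h\to0$.

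## 1 Introduction

A multiclass classifier is canonically calibrated if, among the inputs that receive a given probability vector, the labels are distributed according to that vector (Vaicenavicius et al., 2019). Measuring departures from this property requires a conditional expectation on the probability simplex. Popordanoska et al. (2022) estimate it by a leave-one-out average of the labels with Dirichlet kernel weights. This makes the resulting calibration error differentiable and usable in training. The central guarantee, their Proposition 3.5, is consistency.

Their proof is brief because the analysis is delegated to the uniform strong consistency theorem of Ouimet and Tolosana-Delgado (2022). That theorem combines estimates for differences of Dirichlet densities with a chaining argument. Applying it also takes further work, for two reasons. It concerns the kernel with its two arguments exchanged. Moreover, using it for the numerator of the estimator calls for Lipschitz class-conditional densities, whereas only the marginal density is assumed Lipschitz.

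We give *a short, self-contained proof of consistency that assumes only the existence of a density*. Table 1 compares it with the closest arguments known to us.

**Table 1:** Assumptions and tools in analyses of Dirichlet kernel regression.

| | Density | Regression function | Main tools |
|---|---|---|---|
| This paper | arbitrary | measurable | convexity, Pinsker's inequality, Lebesgue points |
| Popordanoska et al. (2022) | Lipschitz | regularity used implicitly | uniform convergence via chaining (cited) |
| Genest and Ouimet (2024), local linear fit | Lipschitz, bounded below | $C^2$ | Taylor expansions, asymptotics of kernel moments |

We make three contributions.

1. We bound the Dirichlet kernel between two Gaussians without evaluating its normalizing constant.
2. We deduce both consistency statements of Popordanoska et al. (2022), their Propositions 3.2 and 3.5, from one mean and variance computation.
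3. We show that our bandwidth condition is necessary. The original statement does not specify how fast $h$ may tend to zero, and our proof covers exactly the sequences $h\to0$ for which it is true.

The whole consistency proof is in Section 3.

## 2 Related Work

**Calibration error estimators** based on kernel smoothing include that of Zhang et al. (2020) and the one studied here. Popordanoska et al. (2024) extend the latter to proper calibration errors, reusing the same estimator of the conditional expectation. Chidambaram et al. (2024) prove consistency of a different, logit-smoothed estimator for binary problems with almost everywhere continuous densities. Zhou et al. (2026) observe that very small bandwidths make the Dirichlet estimator behave like a nearest-neighbour rule, whose variance inflates the estimated error. Section 4 locates the threshold for this effect.

**Dirichlet kernel smoothing** originates with Aitchison and Lauder (1985). Ouimet and Tolosana-Delgado (2022) develop its theory for densities. Bouzebda et al. (2024) and Genest and Ouimet (2024) treat regression, the latter under the same bandwidth condition as ours. In these analyses the evaluation point sets the Dirichlet parameters, whereas in the calibration estimator the data points do. Hoffmann and Jones (2015) discuss this distinction for other asymmetric kernels. Ouimet (2021) gives a precise normal approximation to the Dirichlet density. Our Lemma 3.2 is much cruder, but holds for all data points in the simplex.

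**Pointwise consistency of kernel regression** without smoothness is classical for translation-invariant kernels (Devroye, 1981; Greblicki et al., 1984). We borrow from that work the strategy of arguing at Lebesgue points and then integrating. Writing a multinomial-type likelihood as the exponential of a divergence is also standard (Cover and Thomas, 2006, Chapter 11).

What we add to these ideas is the convexity argument in Lemma 3.2, which makes the classical strategy available for the Dirichlet kernel in a few lines.

## 3 Methods

Let $K\ge2$ and $d=K-1$. Let $\triangle\subset\mathbb R^K$ be the probability simplex, with Lebesgue measure $du=du_1\cdots du_d$. We write $|\cdot|$ for the Euclidean norm and $B(z,t)$ for the closed ball of radius $t$ about $z$ in the hyperplane containing $\triangle$. Its volume is $\omega t^d$, where $\omega$ depends only on $K$.

Let $Z=f(x)\in\triangle$ be the prediction of a fixed classifier and $Y$ the one-hot label. We assume that the law $\mu$ of $Z$ has a density $\rho$. Fix a measurable version $r:\triangle\to\triangle$ of $r(z)=\mathbb E[Y\mid Z=z]$.

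**Definition 3.1** (Calibration error). For $1\le p<\infty$,
$$\operatorname{CE}_p^p=\mathbb E\,\|r(Z)-Z\|_p^p .$$

Let $(Z_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(Z,Y)$. For a bandwidth $h>0$ and an interior point $z$, set
$$k_h(z;u)=\frac{\Gamma(1/h+K)}{\prod_{\ell}\Gamma(u_\ell/h+1)}\prod_{\ell=1}^K z_\ell^{u_\ell/h},\qquad \hat r(z)=\frac{\sum_i k_h(z;Z_i)\,Y_i}{\sum_i k_h(z;Z_i)} .$$
Thus $k_h(\,\cdot\,;u)$ is the Dirichlet density with parameters $u_\ell/h+1$, and $K=2$ gives the Beta kernel. Let $\hat r_{-j}$ be $\hat r$ computed without the $j$th observation. The estimator of Popordanoska et al. (2022, Equation 9) is
$$\widehat{\operatorname{CE}_p^p}=\frac1n\sum_{j=1}^n\|\hat r_{-j}(Z_j)-Z_j\|_p^p .$$
It is almost surely well defined, since all $Z_j$ are interior. We take a deterministic bandwidth $h=h_n$ with
$$h\to0,\qquad nh^{d/2}\to\infty . \tag{1}$$
Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on $z$, $K$ and the law of $(Z,Y)$, but never on $n$, $h$ or $u$.

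**Gaussian bounds for the kernel.** Let $D(u,v)=\sum_\ell u_\ell\log(u_\ell/v_\ell)$ be the Kullback–Leibler divergence, with terms having $u_\ell=0$ omitted. It is convex in $v$ and vanishes at $v=u$. For $u\in\triangle$ and interior $v$,
$$\tfrac12|u-v|^2\le D(u,v)\le\frac{|u-v|^2}{\min_\ell v_\ell}. \tag{2}$$
The left side follows from Pinsker's inequality $D(u,v)\ge\frac12\|u-v\|_1^2$. The right side follows from $\log s\le s-1$, which gives $D(u,v)\le\sum_\ell(u_\ell-v_\ell)^2/v_\ell$.

**Lemma 3.2.** *Let $z\in\triangle$ have $m=\min_\ell z_\ell>0$, and let $\sqrt h\le m/2$. Then for all $u\in\triangle$,*
$$c\,e^{-|u-z|^2/(mh)}\le h^{d/2}k_h(z;u)\le C\,e^{-|u-z|^2/(4h)} .$$

*Proof.* As a function of $v$, the kernel $k_h(v;u)$ is a probability density proportional to $e^{-D(u,v)/h}$. Hence
$$k_h(z;u)=\frac{e^{-D(u,z)/h}}{I(u)},\qquad I(u)=\int_\triangle e^{-D(u,v)/h}\,dv .$$
Applying (2) to the numerator, we see that it suffices to show
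$$c\,h^{d/2}e^{-|u-z|^2/(4h)}\le I(u)\le(2\pi h)^{d/2}.$$
The upper bound follows from (2) and a Gaussian integral.

For the lower bound, let $v\in B(z,\sqrt h)$. Its coordinates are at least $m/2$. With $\varepsilon=m/16$, convexity and (2) give
$$D\bigl(u,\,u+\varepsilon(v-u)\bigr)\le\varepsilon D(u,v)\le\tfrac18|u-v|^2\le\tfrac14\bigl(|u-z|^2+h\bigr).$$
As $v$ varies, the points $u+\varepsilon(v-u)$ fill a ball of radius $\varepsilon\sqrt h$ inside $\triangle$. Integrating over that ball yields $I(u)\ge\omega\varepsilon^dh^{d/2}e^{-1/4}e^{-|u-z|^2/(4h)}$. ∎

**Estimating the conditional expectation.** Call an interior point $z$ *regular* if, as $t\downarrow0$,
$$\liminf\, t^{-d}\mu(B(z,t))>0\qquad\text{and}\qquad G(t):=\int_{B(z,t)}|r(u)-r(z)|\,\mu(du)=o(t^d).$$
Every interior point at which $\rho$ and $r$ are continuous and $\rho>0$ is regular.

Without any continuity, $\mu$-almost every point is still regular. Indeed, Lebesgue's differentiation theorem states that an integrable $g$ satisfies $\int_{B(z,t)}|g(u)-g(z)|\,du=o(t^d)$ for almost every $z$ (Rudin, 1987, Theorem 7.7). Apply it to $\rho$ and $\rho r$, and note that $\rho>0$ holds $\mu$-almost everywhere and that
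$$\rho(u)\,|r(u)-r(z)|\le|\rho(u)r(u)-\rho(z)r(z)|+|\rho(u)-\rho(z)| .$$

**Proposition 3.3.** *Under (1), $\hat r(z)\to r(z)$ in probability at every regular point $z$.*

*Proof.* Put $\kappa_i=k_h(z;Z_i)$ and $a=\mathbb E\kappa_1$. Then $\hat r(z)-r(z)=N/S$, where
$$N=\frac1{na}\sum_i\kappa_i\,(Y_i-r(z)),\qquad S=\frac1{na}\sum_i\kappa_i .$$
For large $n$, Lemma 3.2 gives
$$a\ge c\,h^{-d/2}\mu\bigl(B(z,\sqrt h)\bigr)\ge c,\qquad \kappa_i\le Ch^{-d/2}.$$
So $S$ and each coordinate of $N$ have variance at most $\mathbb E\kappa_1^2/(na^2)\le C/(nh^{d/2})\to0$.

Clearly $\mathbb ES=1$. To bound $\mathbb EN$, condition on $Z_i$ to replace $Y_i$ by $r(Z_i)$. Then use the upper bound of Lemma 3.2 and the identity $e^{-x}=\int_x^\infty e^{-s}ds$:
$$|\mathbb EN|\le Ch^{-d/2}\int e^{-|u-z|^2/(4h)}\,|r(u)-r(z)|\,\mu(du)=C\int_0^\infty e^{-s}\,h^{-d/2}\,G\bigl(2\sqrt{hs}\bigr)\,ds .$$
The function $G(t)/t^d$ is bounded on $(0,\infty)$ and tends to zero as $t\downarrow 0$. The last integrand therefore tends to zero and is dominated by $Cs^{d/2}e^{-s}$, so $\mathbb EN\to0$. By Chebyshev's inequality, $N\to0$ and $S\to1$ in probability. ∎

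**Estimating the calibration error.** The summands of the estimator are dependent, but they are bounded and identically distributed. This is why convergence at almost every single point suffices.

**Theorem 3.4.** *Suppose that $Z$ has a density and that (1) holds. Then for every $1\le p<\infty$,*
$$\mathbb E\,\Bigl|\widehat{\operatorname{CE}_p^p}-\operatorname{CE}_p^p\Bigr|\to0 .$$
*In particular, $\widehat{\operatorname{CE}_p^p}\to\operatorname{CE}_p^p$ in probability.*

*Proof.* The function $\Phi(v,z)=\|v-z\|_p^p$ is continuous and bounded on $\triangle\times\triangle$. The average $M_n=\frac1n\sum_j\Phi(r(Z_j),Z_j)$ converges in mean to $\operatorname{CE}_p^p$ by the law of large numbers. By symmetry, and because $\hat r_{-n}$ is independent of $Z_n$,
$$\mathbb E\,\Bigl|\widehat{\operatorname{CE}_p^p}-M_n\Bigr|\le\int\mathbb E\,\bigl|\Phi(\hat r_{-n}(z),z)-\Phi(r(z),z)\bigr|\,\mu(dz).$$
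The integrand is bounded. It tends to zero at every regular $z$ by Proposition 3.3, applied with $n-1$ observations. Dominated convergence finishes the proof. ∎

Taking $\rho$ Lipschitz gives Proposition 3.5 of Popordanoska et al. (2022). (The extra exponent $p$ on the right of their display is a misprint, as their definition of $\operatorname{CE}_p$ shows.)

The proof also covers the kernel with its arguments exchanged. Its weights are proportional to $h^{-d/2}e^{-D(z,u)/h}$. For these, (2) directly gives the Gaussian upper bound and a lower bound $ch^{-d/2}$ on $B(z,\sqrt h)$, which is all that Proposition 3.3 uses.

## 4 Necessity of the bandwidth condition

We now check that (1) gives up nothing. Let $\rho$ be any Lipschitz density supported in $\{u:\min_\ell u_\ell\ge\delta\}$ for some $\delta>0$, and let $r(u)=u$. This classifier is calibrated, so $\operatorname{CE}_p=0$.

**Proposition 4.1.** *In this model, let $h\to0$ and $\lambda=\max(1,nh^{d/2})$. Then*
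$$\liminf_{n\to\infty}\ \lambda\;\mathbb E\,\widehat{\operatorname{CE}_2^2}>0 .$$
*If $nh^{d/2}\not\to\infty$, then $\widehat{\operatorname{CE}_p^p}$ is inconsistent for every $1\le p<\infty$.*

*Proof.* By Fatou's lemma, the first claim follows if $\mathbb E|\hat r_{-n}(z)-z|^2\ge c/\lambda$ for each regular $z$ and all large $n$. Put $\kappa_i=k_h(z;Z_i)$, and let sums run over $i<n$. Given the $Z_i$, the labels are independent with total variances $1-|Z_i|^2\ge\delta$. Hence
$$\mathbb E|\hat r_{-n}(z)-z|^2\ge\delta\;\mathbb E\,\frac{\sum\kappa_i^2}{(\sum\kappa_i)^2}. \tag{3}$$

Let $t=\max(\sqrt h,n^{-1/d})$, so that $t\to0$ and $nt^d=\lambda$. Define
$$\theta=h/t^2\le1,\qquad w_i=(h^{d/2}\kappa_i)^\theta,\qquad W=\sum w_i,\qquad Q=\sum w_i^2 .$$
The function $L(s)=\log\sum\kappa_i^s$ is convex, so $L(2s)-2L(s)$ is nondecreasing for $s>0$. Comparing $s=1$ with $s=\theta$ shows that the ratio in (3) is at least $Q/W^2$.

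By Lemma 3.2,
$$c\,e^{-|Z_i-z|^2/(mt^2)}\le w_i\le C\,e^{-|Z_i-z|^2/(4t^2)}.$$
Thus $w_i\le C$. Also $\mathbb Ew_i\le Ct^d$ because $\rho$ is bounded, and $\mathbb Ew_i^2\ge ct^d$ because $z$ is regular. It follows that
$$\mathbb EQ\ge c\lambda,\qquad \mathbb E[QW^2]\le C\,\mathbb EW^3\le C(\lambda+\lambda^2+\lambda^3)\le C\lambda^3 .$$
By Cauchy–Schwarz, $\mathbb E[Q/W^2]\ge(\mathbb EQ)^2/\mathbb E[QW^2]\ge c/\lambda$. This proves the first claim.

Now suppose that $\widehat{\operatorname{CE}_p^p}\to0$ in probability. By boundedness, its mean $\mathbb E\|\hat r_{-n}(Z_n)-Z_n\|_p^p$ tends to zero. The bounded vector $\hat r_{-n}(Z_n)-Z_n$ then tends to zero in probability, and hence in mean square. So $\mathbb E\,\widehat{\operatorname{CE}_2^2}\to0$, which forces $\lambda\to\infty$. ∎

Since $\lambda=o(n)$, in this model no sequence $h\to0$ gives $\widehat{\operatorname{CE}_2^2}$ a bias of $\mathcal O(n^{-1})$, or its square root a root mean squared error of $\mathcal O(n^{-1/2})$. The rates that Popordanoska et al. (2022) state alongside their consistency theorem are derived for a fixed kernel, and so concern a smoothed target. They play no part in consistency, but Appendix A gives a short proof of them in that setting.

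## 5 Conclusion

We proved consistency of the Dirichlet kernel calibration error estimator from a two-sided Gaussian bound, a mean and variance computation at one point, and dominated convergence. The Lipschitz assumption turns out to be unnecessary. Among deterministic bandwidths tending to zero, the theorem holds exactly when $nh^{(K-1)/2}\to\infty$. Bandwidths selected from the data are not covered by this analysis.

## A Bias and de-biasing at a fixed bandwidth

Popordanoska et al. (2022, Appendices B–D) analyse two ratios and remove their leading bias by computing its coefficients. The classical extrapolation idea of Quenouille (1956) reaches bias $\mathcal O(n^{-2})$ without those computations.

Fix $h>0$, an interior point $z$ and a class $\ell$. Let $\kappa_i=k_h(z;Z_i)$, $A_i=\kappa_iY_{i\ell}$ and $R=\mathbb EA_1/\mathbb E\kappa_1$. The two ratios, the second a ratio of U-statistics, are
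$$T_n^{(1)}=\frac{\sum_iA_i}{\sum_i\kappa_i},\qquad T_n^{(2)}=\frac{\sum_{i\ne j}A_iA_j}{\sum_{i\ne j}\kappa_i\kappa_j}.$$

**Proposition A.1.** *For $q\in\{1,2\}$, the statistic $T_n=T_n^{(q)}$ estimates $R^q$ with bias $\mathcal O(n^{-1})$. With $n'=\lfloor n/2\rfloor$, the statistic*
$$T_n^*=\frac{nT_n-n'T_{n'}}{n-n'}$$
*has bias $\mathcal O(n^{-2})$. Both have root mean squared error $\mathcal O(n^{-1/2})$.*

*Proof.* The map $u\mapsto k_h(z;u)$ is positive and continuous on $\triangle$, so its values lie in some $[\alpha,\beta]$ with $\alpha>0$. Let $\bar V$ be the average of the vectors $V_i=(A_i,\kappa_i,A_i^2,\kappa_i^2)$. Then $T_n=g(\bar V,1/n)$ and $R^q=g(\mathbb EV_1,0)$, where
$$g(v,s)=\frac{v_1}{v_2}\quad(q=1),\qquad g(v,s)=\frac{v_1^2-sv_3}{v_2^2-sv_4}\quad(q=2).$$
The function $g$ is smooth on the compact box $[0,\beta]\times[\alpha,\beta]\times[0,\beta^2]^2\times[0,\alpha^2/(2\beta^2)]$, which contains both arguments for large $n$.

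By independence, the increment $\xi=(\bar V-\mathbb EV_1,\,1/n)$ has mean $(0,1/n)$ and second moment matrix $\operatorname{diag}(\operatorname{Cov}(V_1)/n,\,1/n^2)$. Its third-order mixed moments and $\mathbb E|\xi|^4$ are $\mathcal O(n^{-2})$. Taylor's formula with fourth-order remainder therefore gives
$$\mathbb ET_n=R^q+b/n+\mathcal O(n^{-2})$$
for a constant $b$. The term in $b$ cancels in $\mathbb ET_n^*$, leaving bias $\mathcal O(n^{-2})$. Finally, $|T_n-R^q|\le C|\xi|$ and the coefficients in $T_n^*$ are bounded and sum to one, which gives both error bounds. ∎
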